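# Beyond Invertible Branches: Identifiability from a Single Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

When a piecewise-affine (PWA) decoder is constant on a region of the latent space, the data reveal one number about that region: its probability. We ask what this number identifies under a Gaussian mixture model (GMM) prior. For real parameters it identifies essentially nothing. For rational or algebraic parameters and bounded regions, we prove that two such probabilities are equal exactly when two finite signed lists of distances agree.

This has two main consequences. First, in every dimension, two algebraic convex polytopes around the origin have the same standard Gaussian measure if and only if one can be cut into finitely many pieces and reassembled into the other by orthogonal maps. Second, under checkable conditions on the truth, the single probability determines the number of components, their weights, means and covariances, and the region itself, up to one affine map. This holds against every algebraic estimator with a bounded region that is no more complex than the truth. The results are exact population statements and carry no sample-size guarantee.

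## 1 Introduction

Identifiability proofs for PWA–GMM models read Gaussians off a density. An invertible branch sends each latent component to a Gaussian, whose parameters can be recovered by analytic continuation. Kivva et al. [2] use this where the decoder is injective. Wu [1] removes injectivity and continuity by interpreting each collision between two models as a symmetry of the latent law, but every branch rule must still be invertible.

Constant branches leave no density to read. A ReLU network is constant wherever all its first-layer units are off, and a vector quantiser [4] is constant on each Voronoi cell. We call such a set a *dead region*. It contributes a point mass to the observed law. This suggests a test of the symmetry principle of [1]:

> If two PWA–GMM models assign the same probability to one output value, must a symmetry be responsible? Once symmetries are excluded, what does that probability identify?

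The answer depends on the number system. Any probability in $(0,1)$ is the Gaussian measure of a dilate of any polytope around the origin, so real parameters allow arbitrary coincidences. Stored models, however, have rational parameters. Countability alone does not exclude coincidences among them, since these are equalities between Gaussian integrals. We determine all such equalities for bounded regions and then break the remaining symmetries with the conditions in Table 1.

**Table 1.** Conditions, grouped by the contrast principles of [1].

| Contrast | Condition | Side | Informal content |
|---|---|---|---|
| interaction | (FD) | truth | distances from components to faces are distinct |
| mechanism | (CB) | truth | the boundary of the region is connected and does not branch |
| mechanism | (AS) | truth | the region has no affine symmetry |
| domain | (MST) | truth | the mixture has no affine symmetry |
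| none | (PE) | estimator | the estimator is no more complex than the truth |

**Contributions.**

1. *A complete criterion for equal probabilities* (Theorem 4). *Takeaway:* for bounded algebraic regions, equality is decided by a finite calculation, with no genericity assumption.
2. *A Gaussian form of Hilbert's third problem* (Theorem 5). *Takeaway:* for algebraic convex polytopes around the mean, every equality of Gaussian measure comes from a PWA symmetry of the Gaussian.
3. *Law identifiability from one number* (Theorem 6). *Takeaway:* a decoder with a binary output can identify a GMM with arbitrarily many components.
4. *Map identifiability with dead branches* (Theorem 7). *Takeaway:* the map identifiability theorem of [1] extends to decoders that mix constant and invertible rules.

## 2 Related Work

**Generative models.** The iVAE theorem [3] uses an injective decoder and observed domain labels. Kivva et al. [2] identify the latent law from an open set of outputs with unique preimages. Wu [1] uses boundaries between images of invertible branches and lists invertibility as a limitation. Chen et al. [5] recover smoothed polynomial decoders up to rotation from moments of many outputs. None of these results applies to a decoder with finitely many values. Our condition (FD) adapts the atom distinctness condition of [1], and the use of (MST) to combine local affine links is taken from that paper.

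**Scissors congruence.** Dehn showed that polytopes of equal Euclidean volume need not be scissors congruent; see [6]. The signed decomposition of a polytope into right-angled simplices, or *orthoschemes*, is classical, and a recent account is in [8]. Related decompositions are used to compute normal probabilities [9, 10]. Our cancellation argument adapts Zylev's [7]. It needs additional steps because orthogonal maps cannot move mass between spheres of different radii.

**Iterated integrals and transcendence.** Lemma 2 belongs to the theory of iterated integrals [11], and its proof follows the minimal-relation argument of [12]. The deep input is Beukers' refinement [14] of the Siegel–Shidlovskii theorem. In dimension one, Lemma 3 concerns values of the error integral and belongs to the classical theory [13]. Theorem 5 is in the spirit of the Kontsevich–Zagier principle [15] that equalities between integrals should follow from elementary transformations. To our knowledge, Theorems 4–6 are new for $d\ge2$.

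## 3 Setup and preparations

### 3.1 Dead regions and algebraic models

A *polyhedral set* is a finite union of full-dimensional convex polyhedra in $\mathbb R^d$. A *region* is a nonempty bounded polyhedral set. Equalities of sets and maps hold up to null sets.

A PWA map has finitely many polyhedral branch domains, which partition $\mathbb R^d$ and carry pairwise distinct affine rules. The rules need not be invertible. A *dead value* of $f$ is a value $x$ for which $f^{-1}(x)$ has positive measure. In that case $f^{-1}(x)$ is the domain of a constant branch.

Write $\gamma=\mathcal N(0,I_d)$. The truth and estimator priors on $\mathbb R^d$ are

$$p=\sum_{k=1}^K w_k\,\mathcal N(\mu_k,\Sigma_k),\qquad q=\sum_{\ell=1}^{K'}w'_\ell\,\mathcal N(\mu'_\ell,\Sigma'_\ell),$$

with positive weights, positive definite covariances and distinct components. For $s>0$, let $p_s$ be $p$ with each covariance divided by $s^2$. The *whitened copies* of a region $P$ are

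$$P_k=\Sigma_k^{-1/2}(P-\mu_k).$$

The copies $Q_\ell$ of an estimator region $Q$ are defined in the same way.

**Definition 3.1 (Algebraic model).** A region is *algebraic* if it is a finite union of polytopes with algebraic vertex coordinates. A pair $(P,p)$ is algebraic if, in addition, all weights, means and covariances have algebraic entries. Rational models are a special case.

### 3.2 Identifiability

Suppose $x$ is a dead value of the true decoder $f$ and of the estimator $g$, with bounded dead regions $P=f^{-1}(x)$ and $Q=g^{-1}(x)$. Until §4.3, our only observational assumption is

$$p(P)=q(Q).\tag{1}$$

The behaviour of the decoders elsewhere plays no role. As in [1], *law identifiability* (LID) means $\alpha_\sharp q=p$ for an affine bijection $\alpha$. *Map identifiability* (MID) means that also $f=g\circ\alpha^{-1}$.

### 3.3 Flags and the probability of a region

A *chain* is a sequence $\Phi=(H_1\supset\dots\supset H_d)$ of affine subspaces, where $H_j$ has codimension $j$. Put $H_0=\mathbb R^d$, and choose a unit vector $n_j$ parallel to $H_{j-1}$ and normal to $H_j$. A polyhedral step function $\phi$ on $H_{j-1}$ has a jump

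$$\partial_j\phi(y)=\lim_{t\downarrow0}\bigl(\phi(y-tn_j)-\phi(y+tn_j)\bigr).$$

This is a polyhedral step function defined almost everywhere on $H_j$.

**Definition 3.2 (Flags).** The *multiplicity* of $\Phi$ in $P$ is the integer

$$m_P(\Phi)=\det(n_1,\dots,n_d)\;\partial_d\cdots\partial_1\mathbf 1_P .$$

The *flags* of $P$ are the chains with nonzero multiplicity, and $N(P)$ is their number. The subspaces occurring in flags are the *faces* of $P$. Two flags are *$j$-neighbours* if they differ exactly in $H_j$. Joining neighbours gives the *flag graph*.

The multiplicity is linear in $\mathbf 1_P$ and does not depend on the signs of the $n_j$. An affine bijection multiplies it by the sign of its determinant. For a convex polytope, these faces are the affine hulls of the usual proper faces.

Let $y_j$ be the point of $H_j$ nearest the origin, so that $y_0=0$. The increments $y_j-y_{j-1}$ are pairwise orthogonal. Define the *word*, *orthoscheme* and *coefficient* of a flag by

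$$a(\Phi)=\bigl(|y_j-y_{j-1}|\bigr)_{j=1}^d,\qquad \Delta_\Phi=\operatorname{conv}(y_0,\dots,y_d),$$

$$\epsilon_P(\Phi)=m_P(\Phi)\operatorname{sgn}\det(y_1,\dots,y_d).$$

The coefficient vanishes exactly when some letter of the word is zero. Since $|y_j|^2=a_1^2+\dots+a_j^2$, the word records the distances from the origin to the faces in the flag. It determines $\Delta_\Phi$ up to an orthogonal map.

**Definition 3.3 (Symbol).** The *symbols* of $P$ and $(P,p)$ are the formal linear combinations of words

$$\Xi(P)=\sum_\Phi\epsilon_P(\Phi)\,[a(\Phi)],\qquad \Xi(P,p)=\sum_k w_k\,\Xi(P_k).$$

We write $\Xi_a$ for the coefficient of $[a]$.

The symbol $\Xi(P)$ is linear in $\mathbf 1_P$ and invariant under $O(d)$. For a word $a$ of $n$ positive letters, put

$$I_a(s)=\int_{s\ge t_1\ge\dots\ge t_n\ge0}\ \prod_{j=1}^n a_je^{-a_j^2t_j^2/2}\,dt,\qquad I_\varnothing=1.$$

**Lemma 1 (Flag expansion).** *A region $P$ has finitely many flags, and the following hold.*

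1. *If all subspaces of a chain except $H_j$ are fixed, the sum of $m_P$ over the choices of $H_j$ is zero.*
2. *$\mathbf 1_P=\sum_\Phi\epsilon_P(\Phi)\mathbf 1_{\Delta_\Phi}$ almost everywhere.*
3. *$(2\pi)^{d/2}p_s(P)=\sum_a\Xi_a(P,p)\,I_a(s)$ for all $s>0$.*

## 4 Theoretical results

Appendix A contains the complete proofs, and Appendix B contains examples.

**Proof strategy.** Words take the place of the Gaussian atoms in [1]. A transcendence argument turns the numerical equality (1) into an equality of symbols. Condition (FD) then gives a bijection of flags, and (CB) assembles the matched flags into one affine map per component. Condition (AS) makes these maps agree. Finally, (MST) makes the maps obtained from different branches agree.

### 4.1 Word matching and consequences

**Lemma 2 (Independence of functions).** *The functions $e^{-\lambda s^2/2}I_a(s)$, for $\lambda\in\mathbb R$ and words $a$ of positive reals, are linearly independent over $\mathbb C(s)$.*

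**Lemma 3 (Independence of values).** *The numbers $I_a(1)$, for words $a$ of positive algebraic numbers, are linearly independent over $\overline{\mathbb Q}$.*

*Proof sketch.* Differentiating a minimal relation among the functions would give an elementary antiderivative of a Gaussian. After a power of $s$ is removed, they become E-functions of $s^2$. Their differential system has no finite singularity except zero, so Beukers' theorem applies at $s=1$. ∎

**Theorem 4 (Word matching).** *For algebraic pairs $(P,p)$ and $(Q,q)$ in $\mathbb R^d$, the following are equivalent:*

1. *$p(P)=q(Q)$;*
2. *$\Xi(P,p)=\Xi(Q,q)$;*
3. *$p_s(P)=q_s(Q)$ for every $s>0$.*

*The equivalence of 2 and 3 also holds for arbitrary real parameters.*

Symbols can be computed with exact algebraic arithmetic, so (1) is decidable.

**Remark 4.1 (Real parameters).** The results below use algebraicity only to obtain equal symbols. They therefore hold for real parameters if each equality of dead-region probabilities is assumed for an interval of values of $s$.

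For a single Gaussian, equality of symbols has a geometric meaning. For finite families of polyhedral sets, write $\mathcal X\cong\mathcal Y$ if their members can be cut into finitely many polyhedral pieces that are matched by elements of $O(d)$. Write $+$ for the formal disjoint union of families.

**Theorem 5 (From equal probability to symmetry).** *Let $P,Q\subset\mathbb R^d$ be algebraic regions.*

*(a) We have $\gamma(P)=\gamma(Q)$ if and only if $P+\mathcal D\cong Q+\mathcal D$ for some finite family $\mathcal D$ of simplices.*

*(b) If $P$ and $Q$ are convex and contain the origin in their interiors, the following are equivalent:*

- *$\gamma(P)=\gamma(Q)$;*
- *$P\cong Q$;*
- *$\mathbf 1_Q=\mathbf 1_P\circ S$ for a PWA map $S$ whose finitely many rules lie in $O(d)$ and whose branch images partition $\mathbb R^d$.*

*Proof sketch.* Moving the negatively signed orthoschemes to the other side gives (a). For (b), the added simplices must be absorbed into spare room in $P$. That room runs out at the farthest vertices, so we first match the tips there by induction on dimension. For the complements, the room runs out at the nearest facets, which we match first. ∎

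The map $S$ preserves $\gamma$. It is a PWA self-map of the kind that [1] identifies as an obstruction to identifiability. In this setting, Theorem 5 shows that there is no other obstruction.

### 4.2 Law identifiability

**Condition (FD) (Face distinctness).** The distances from the origin to the faces of $P_1,\dots,P_K$ are positive and pairwise distinct, over all faces of all copies.

**Condition (CB) (Connected boundary).** Each flag of $P$ has exactly one $j$-neighbour for every $j$, and the flag graph is connected.

**Condition (AS) (Asymmetry).** The group $\operatorname{Aut}(P)$ of affine bijections preserving $P$ is trivial.

**Condition (PE) (Parsimonious estimator).** $K'N(Q)\le KN(P)$.

**Remark 4.2 (When the conditions hold).** Fix any region and any covariances. The squared distance associated with a component $k$ and a face $H$ is a quadratic polynomial in $\mu_k$ that vanishes exactly on $H$. These polynomials are nonzero and distinct. Hence (FD) holds for all means outside finitely many quadrics, and in particular for a dense set of rational means.

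Every convex polytope satisfies (CB). So does every simple polygon with no two collinear edges.

A convex polytope with at least $d+2$ vertices satisfies (AS) if its $(d+1)$-subsets of vertices span simplices of distinct volumes. Indeed, an automorphism preserves volume, so it fixes each such subset and hence each vertex.

**Theorem 6 (Law identifiability from one probability).** *Let $d\ge2$, and let $(P,p)$ and $(Q,q)$ be algebraic pairs with $p(P)=q(Q)$. Assume (FD) and (CB) for the truth, and (PE). Then $K'=K$. Moreover, there are a permutation $\sigma$ and affine bijections $\alpha_1,\dots,\alpha_K$ such that*

$$\alpha_\ell(Q)=P,\qquad (\alpha_\ell)_\sharp\mathcal N(\mu'_\ell,\Sigma'_\ell)=\mathcal N(\mu_{\sigma(\ell)},\Sigma_{\sigma(\ell)}),\qquad w'_\ell=w_{\sigma(\ell)}.\tag{2}$$

*If $P$ also satisfies (AS), all the $\alpha_\ell$ equal one map $\alpha$, and*

$$\alpha_\sharp q=p,\qquad \alpha(Q)=P.$$

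*Proof sketch.* The true symbol has $KN(P)$ distinct words, so (PE) forces a bijection of flags. Each matched pair of flags determines an orthogonal map. Neighbouring pairs determine the same map, because they share $d-1$ independent points and the coefficients fix the orientation. ∎

Conversely, (2) implies (1), so (2) describes the ambiguity exactly. The estimator's region need not be convex, connected or generic. If the estimator also satisfies (FD), then (PE) follows from Theorem 4 by counting words.

**Remark 4.3 (Learning in the limit).** Following an idea of Cover [16], enumerate all algebraic pairs in $\mathbb R^d$. After $n$ independent observations of $\mathbf 1_P(Z)$, find the first pair whose probability is within $n^{-1/3}$ of the observed frequency. Among the first $n$ pairs with the same symbol, output the first that minimises $K'N(Q)$. By Hoeffding's inequality and Borel–Cantelli, the output is almost surely eventually constant and satisfies (1) and (PE). Theorem 6 then applies to it.

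### 4.3 Map identifiability

We recall two conditions from [1]. Condition (MST) says that the identity is the only affine bijection preserving $p$. Condition (AD) says that the Gaussians obtained by pushing components through branch rules are pairwise distinct. We impose (AD) only on invertible branches.

**Theorem 7 (Map identifiability).** *Let $f,g:\mathbb R^d\to\mathbb R^d$ be nonconstant PWA maps whose rules are each invertible or constant. Suppose that $f_\sharp p=g_\sharp q$ and that $p$ satisfies (MST). Assume also that:*

1. *at every dead value except possibly one, the dead regions are bounded and satisfy the hypotheses of Theorem 6, including (AS);*
2. *the invertible branches satisfy (AD) on both sides, and those of $f$ have pairwise different images.*

*Then one affine bijection $\alpha$ satisfies $\alpha_\sharp q=p$ and $f=g\circ\alpha^{-1}$.*

The exception allows an unbounded background value, so the theorem covers decoders with no invertible branch. When there are no dead values, it contains the map identifiability theorem of [1]. The universal simple boundary condition used there forces different branch images, since branches with equal images always enter and leave together.

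## 5 Conclusion and prospects

For algebraic parameters, the probability of a bounded dead region determines its symbol. The symbol explains collisions by symmetry and, under the stated conditions, identifies the region and the prior.

**Necessity and prospects.** Appendix B shows that algebraicity and the conditions in Table 1 cannot simply be omitted. We do not know whether $\mathcal D$ can always be removed from Theorem 5(a).

Extending Theorem 4 to unbounded sets would prove that $\Pr(\mathcal N(0,1)\le1)$ is irrational, which to our knowledge is open. If that number were rational, the half-plane $\{z_1\le1\}$ would have the same Gaussian measure as an algebraic sector at the origin, although their dilates would not.

**Limitations.** The latent dimension is the same on both sides, and Theorem 7 excludes rules of intermediate rank. Identification from one probability is unstable: very different rational models can have arbitrarily close probabilities. Thus Remark 4.3 has no uniform rate, and population identifiability over rational parameters does not by itself imply practical recovery.

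## Appendix A. Proofs of main results

### Lemma 1 (Flag expansion)

Cut $P$ into convex polytopes. By linearity, it suffices to treat one of them.

The jump of $\mathbf 1_P$ across a hyperplane vanishes unless the hyperplane is spanned by a facet $F$. With the outward normal, it then equals $\mathbf 1_F$. By iteration, the flags are the affine hulls of the usual chains $P=F_0\supset F_1\supset\dots\supset F_d$. Choosing $n_j$ to point out of $F_{j-1}$ gives $m_P=\det(n_1,\dots,n_d)$.

**Part 1.** A chain with one entry omitted has either zero or two completions to a flag. If $j=d$, the two completions have opposite $n_d$. If $j<d$, only $(n_j,n_{j+1})$ changes. The two pairs belong to the two sides of a planar angle and have opposite orientations. In both cases the multiplicities cancel.

**Part 2.** Write $y_j-y_{j-1}=h_jn_j$. Then

$$\det(y_1,\dots,y_d)=h_1\cdots h_d\det(n_1,\dots,n_d),$$

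so $\epsilon_P(\Phi)=\operatorname{sgn}(h_1\cdots h_d)$.

Let $h_F$ be the value of $h_1$ for a facet $F$. For almost every $z$, the ray $\{tz:t\ge1\}$ enters $P$ only through facets with $h_F<0$, leaves only through facets with $h_F>0$, and ends outside $P$. Therefore

$$\mathbf 1_P=\sum_F\operatorname{sgn}(h_F)\,\mathbf 1_{\operatorname{conv}(0,F)}.$$

Apply the same identity inside each facet, with $y_1$ as origin, and continue inductively.

**Part 3.** In suitable orthonormal coordinates, an orthoscheme with word $a$ is

$$\{(a_1t_1,\dots,a_dt_d):1\ge t_1\ge\dots\ge t_d\ge0\}.$$

Hence $(2\pi)^{d/2}\gamma(s\Delta_\Phi)=I_a(s)$. Now use Part 2 and $p_s(P)=\sum_kw_k\gamma(sP_k)$. ∎

### Lemma 2 (Independence of functions)

Write $ba$ for the word $a$ preceded by the letter $b$. Then

$$I_{ba}'(s)=b\,e^{-b^2s^2/2}I_a(s).\tag{3}$$

Let the formal term $[\lambda,a]$ stand for $e^{-\lambda s^2/2}I_a(s)$. A *relation* is a finite sum $\sum R_{\lambda,a}[\lambda,a]$, with $R_{\lambda,a}\in\mathbb C(s)$, that evaluates to zero. Relations are preserved by multiplication by a rational function and by a common shift of all $\lambda$. They are also preserved by differentiation, which acts as

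$$R[\lambda,ba]\longmapsto(R'-\lambda sR)[\lambda,ba]+bR[\lambda+b^2,a].$$

For the empty word, the second term is absent.

Suppose a nonzero relation exists. Choose one whose maximal word length $n$ is least and which, subject to this, has the fewest terms of length $n$. Normalise it so that $R_{0,a_0}=1$ for some word $a_0$ of length $n$.

Its derivative has no longer words and fewer terms of length $n$. By minimality, the derivative is formally zero. Each nonzero coefficient of length $n$ therefore satisfies $R'=\lambda sR$. Since $R'/R\to0$ at infinity, this forces $\lambda=0$.

If $n=0$, the relation reads $1=0$, which is impossible. Otherwise write $a_0=ba$. All terms of length $n$ have $\lambda=0$, so the coefficient of $[b^2,a]$ in the derivative gives

$$R'-b^2sR+b=0,\qquad R=R_{b^2,a}.$$

This equation has no rational solution. A pole of $R$ would give an uncancelled pole of $R'$. A nonzero polynomial $R$ would give a left side of degree $\deg R+1$. Finally, $R=0$ would give $b=0$. ∎

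### Lemma 3 (Independence of values)

An *E-function* is a series $\sum u_mz^m/m!$, with coefficients in a number field, that has two properties:

- it satisfies a nonzero linear differential equation over $\overline{\mathbb Q}[z]$;
- for some $C$, the absolute values of all conjugates of $u_m$, and a common denominator of $u_0,\dots,u_m$, are at most $C^{m+1}$.

We use the following result.

> **Beukers [14, Corollary 1.4].** Let a vector $G$ of E-functions satisfy $G'=AG$, where $A$ has entries in $\overline{\mathbb Q}(z)$ with common denominator $T$. Suppose the entries of $G$ are linearly independent over $\overline{\mathbb Q}(z)$. Then their values at any algebraic $\xi$ with $\xi T(\xi)\ne0$ are linearly independent over $\overline{\mathbb Q}$.

For a word $a$ of length $n$, rescaling the integration variables gives $I_a(s)=s^nE_a(s^2)$ with $E_a$ entire. Equation (3) becomes

$$2zE_{ba}'+(n+1)E_{ba}=b\,e^{-b^2z/2}E_a.\tag{4}$$

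If the right side is $\sum u_mz^m/m!$, then

$$E_{ba}(z)=\sum_m\frac{u_m}{2m+n+1}\,\frac{z^m}{m!}.$$

Multiplication by $e^{-\lambda z/2}$, with $\lambda$ algebraic, is a binomial convolution of coefficients and preserves the exponential bounds. Division by $2m+n+1$ also preserves them, because $\operatorname{lcm}(1,\dots,M)$ grows at most exponentially in $M$. By induction from $E_\varnothing=1$, every

$$G_{\lambda,a}=e^{-\lambda z/2}E_a$$

with algebraic data satisfies these bounds.

Given finitely many algebraic words, start with the pairs $(0,a)$ and close this set under $(\lambda,ba)\mapsto(\lambda+b^2,a)$. The resulting set is finite. By (4), its functions satisfy

$$G_{\lambda,ba}'=-\Bigl(\frac\lambda2+\frac{n+1}{2z}\Bigr)G_{\lambda,ba}+\frac b{2z}\,G_{\lambda+b^2,a},\qquad G_{\lambda,\varnothing}'=-\frac\lambda2\,G_{\lambda,\varnothing}.$$

They are therefore E-functions, and we may take $T(z)=z$. Substituting $z=s^2$ and applying Lemma 2 shows that they are linearly independent over $\overline{\mathbb Q}(z)$. Beukers' theorem at $\xi=1$ finishes the proof, since $G_{0,a}(1)=I_a(1)$. ∎

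### Theorem 4 (Word matching)

By Lemma 1,

$$(2\pi)^{d/2}\bigl(p_s(P)-q_s(Q)\bigr)=\sum_a\bigl(\Xi_a(P,p)-\Xi_a(Q,q)\bigr)I_a(s).$$

Lemma 2 gives the equivalence of 2 and 3, and 3 implies 1.

For algebraic pairs, the whitening matrices are algebraic. So are the faces of the whitened copies, their nearest points, and all letters and coefficients of the symbols. Lemma 3 therefore shows that 1 implies 2. ∎

### A cancellation lemma

The relation $\cong$ is an equivalence relation compatible with $+$. It holds whenever two families have the same sum of indicator functions.

For a polyhedral set $A$ and $r>0$, let $\nu_A(r)$ be the normalised spherical measure of $\{u\in S^{d-1}:ru\in A\}$. When $d\ge2$, hyperplanes meet spheres in null sets. Thus $\nu_A(r)$ is additive and invariant under $\cong$ for each $r$.

**Lemma 8 (Cancellation).** *Let $d\ge2$, and let $J\subset[0,\infty]$ be a closed interval with nonempty interior. Suppose that $\mathcal X+\mathcal D\cong\mathcal Y+\mathcal D$ and that all points of $\mathcal D$ have norm in $J$. If some member $A_0$ of $\mathcal X$ satisfies $\nu_{A_0}\ge2\kappa>0$ on $J\cap(0,\infty)$, then $\mathcal X\cong\mathcal Y$.*

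*Proof.* **Step 1: Narrow sets can be embedded.** We claim that there is $\varepsilon_d\in(0,1)$ with the following property. Suppose a polyhedral set $D$ has norms in $J$ and lies in a closed cone of spherical measure at most $\varepsilon_d\kappa$. If a polyhedral set $E$ has $\nu_E\ge\kappa$ on $J\cap(0,\infty)$, then $D$ is equivalent under $\cong$ to a subset of $E$.

Every $r\in J$ has a neighbourhood, and an open set $W\subset S^{d-1}$ of measure greater than $\kappa/2$, such that $\rho W\subset E$ for all finite positive $\rho$ in that neighbourhood. For $0<r<\infty$, choose $W$ with closure in $\{u:ru\in\operatorname{int}E\}$. At $r=0$ and $r=\infty$, use instead the interiors of the tangent cones at zero and of the recession cones of the convex pieces of $E$.

By compactness, we can subdivide $J$ at points $r_0<\dots<r_n$ so that one such set $W_i$ works throughout $[r_{i-1},r_{i+1}]$. Here $1\le i\le n$ and $r_{n+1}=r_n$.

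For small $\eta$, take the cones over a fine grid on the surface of $[-1,1]^d$. Choose the grid so that each cone lies within angle $\eta$ of an axis and has spherical measure at least $c_1\eta^{d-1}$. For small enough $\eta$, at most $2\varepsilon_d\kappa\,\eta^{1-d}/c_1$ of these cones meet $D\setminus\{0\}$.

Cut each cone by the hyperplanes normal to its axis at distances $r_1,\dots,r_{n-1}$. This cuts $D$ into polyhedral pieces at $n$ levels. For small $\eta$, the pieces at level $i$ have norms in $[r_{i-1},r_{i+1}]$.

Fix a maximal packing of the sphere by caps of radius $\eta$. The doubled caps cover the sphere, so for small $\eta$ each $W_i$ contains at least $c_2\kappa\,\eta^{1-d}$ caps. The constants $c_1,c_2>0$ depend only on $d$.

Choose $\varepsilon_d\le c_1c_2/4$. We can then assign to the pieces at level $i$ distinct caps in $W_i$, avoiding those used at level $i-1$. Rotate each piece into the cone over its cap. The images lie in $E$. They have disjoint interiors, because equal or consecutive levels use different caps and other levels use different radii. This proves the claim.

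**Step 2: Cancel one narrow set.** Cut the members of $\mathcal D$ into sets that lie in cones as narrow as Step 1 requires. We cancel them one at a time, so it suffices to treat $\mathcal X+D\cong\mathcal Y+D$ for one such set $D$.

Let $\mathcal E$ and $\mathcal A$ be the parts of $\mathcal X$ sent to $\mathcal Y$ and to $D$, respectively. Let $\mathcal B$ and $\mathcal C$ be the corresponding parts of $D$. Then

$$\mathcal X\cong\mathcal E+\mathcal A,\qquad \mathcal Y\cong\mathcal E+\mathcal B,\qquad \mathcal A+\mathcal C\cong D\cong\mathcal B+\mathcal C.$$

Since $\nu_{\mathcal A}\le\nu_D\le\kappa$, the part of $A_0$ in $\mathcal E$ has spherical measure at least $\kappa$ at every radius in $J\cap(0,\infty)$. Step 1 gives $\mathcal E\cong\mathcal E'+\mathcal C$ for some $\mathcal E'$. Hence

$$\mathcal X\cong\mathcal E'+\mathcal C+\mathcal A\cong\mathcal E'+\mathcal C+\mathcal B\cong\mathcal Y.\qquad∎$$

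### Theorem 5 (From equal probability to symmetry)

Each geometric conclusion implies $\gamma(P)=\gamma(Q)$ by orthogonal invariance. Conversely, equal measures give equal symbols by Theorem 4. We use only this equality, and we extend symbols additively to families. A nonempty family has a nonzero symbol by Lemma 1(3).

**Step 1: Equivalence after adding simplices.** Let $\mathcal X,\mathcal Y$ be families of regions with equal symbols. Let $\mathcal X^\pm$ and $\mathcal Y^\pm$ list their orthoschemes with positive and negative coefficients, with multiplicity. Lemma 1(2) gives

$$\mathcal X+\mathcal X^-\cong\mathcal X^+,\qquad \mathcal Y+\mathcal Y^-\cong\mathcal Y^+.$$

Equality of symbols gives $\mathcal X^++\mathcal Y^-\cong\mathcal Y^++\mathcal X^-$. Therefore

$$\mathcal X+\mathcal D\cong\mathcal Y+\mathcal D,\qquad \mathcal D=\mathcal X^-+\mathcal Y^-.$$

This proves (a). Since $|y_j|\le|y_d|$, the family $\mathcal D$ lies in every closed ball about the origin that contains $\mathcal X$ and $\mathcal Y$.

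**Step 2: Convex polytopes around the origin.** We show by induction on $d$ that two families of such polytopes with equal symbols satisfy $\mathcal X\cong\mathcal Y$. For $d=1$, the symbol lists the lengths obtained by cutting each interval at zero, and the claim follows.

Let $d\ge2$, and let $R$ be the largest vertex norm in either family. Consider a polytope $A$ in the closed ball of radius $R$ and a vertex $v$ of $A$ with $|v|=R$. For small $t>0$, the *tip*

$$\{z\in A:\langle z,v\rangle\ge(1-t)R^2\}$$

is a pyramid with apex $v$ and base $(1-t)v+tA_v$. Here $A_v\subset v^\perp$ is a convex polytope independent of $t$. If $0\in\operatorname{int}A$, then $A_v$ contains zero in its relative interior.

The only orthoschemes of $A$ that contain $v$ are those with $y_d=v$. Restricting Lemma 1(2) to a neighbourhood of $v$ gives

$$\mathbf 1_{A_v}=\sum_{\Phi:\,y_d=v}\epsilon_A(\Phi)\,\mathbf 1_{(\Delta_\Phi)_v}$$

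almost everywhere on $v^\perp$. The word of $\Phi$ determines whether $|y_d|=R$, and it determines $(\Delta_\Phi)_v$ up to a linear isometry. Hence the two families of polytopes $A_v$ have equal symbols in dimension $d-1$. In particular, both are nonempty.

By induction, these two families are equivalent. Extend each isometry $v^\perp\to v'^\perp$ by $v\mapsto v'$. This shows that the tips of $\mathcal X$ and $\mathcal Y$ are equivalent, for a common small $t$.

Remove the tips. The remaining families have equal symbols and lie in a ball of radius $R'<R$. Apply Step 1 to them and restore the tips. We obtain $\mathcal X+\mathcal D\cong\mathcal Y+\mathcal D$ with $\mathcal D$ inside that smaller ball.

Choose a member $A_0$ of $\mathcal X$ with a vertex of norm $R$. Since it is convex and contains zero in its interior,

$$\nu_{A_0}(r)\ge\nu_{A_0}(R')>0\qquad(0<r\le R').$$

Lemma 8 completes the induction. In particular, $P\cong Q$.

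**Step 3: The complements.** If $d=1$, then $Q=\pm P$ and we are done. Let $d\ge2$. For a polytope $F$ in a hyperplane missing the origin, put $F^\uparrow=\{ty:t\ge1,\ y\in F\}$. The sets $F^\uparrow$, over the facets $F$ of $P$, partition $P^c$.

For each $h>0$, consider the facets at distance $h$, using the nearest point of each hyperplane as its origin. Their total $(d-1)$-dimensional symbol is obtained from $\Xi(P)$ by selecting the words that begin with $h$ and deleting that letter. It is therefore the same for $P$ and $Q$. Any equivalence between such families of facets extends to the sets $F^\uparrow$.

Let $r$ be the least facet distance. The ball of radius $r$ touches each facet at that distance in its relative interior. Step 2 in dimension $d-1$ therefore matches these facets. For each $h>r$, Step 1 matches the facets after a common family is added. Consequently,

$$P^c+\mathcal D\cong Q^c+\mathcal D,$$

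where all points of $\mathcal D$ have norm at least some $r'>r$. Since $\nu_{P^c}(\rho)\ge\nu_{P^c}(r')>0$ for $\rho\ge r'$, Lemma 8 gives $P^c\cong Q^c$.

The equivalences from $Q$ to $P$ and from $Q^c$ to $P^c$ together define $S$. ∎

### Theorem 6 (Law identifiability from one probability)

**Step 1: Match the flags.** By (FD), the $KN(P)$ flags of the copies $P_k$ have distinct words with positive letters. All these words occur in $\Xi(P,p)$, which equals $\Xi(Q,q)$ by Theorem 4.

Each flag of a copy $Q_\ell$ contributes at most one word. By (PE), there is therefore a bijection $\Psi:(\ell,\Phi')\mapsto(k,\Phi)$ with

$$a(\Phi')=a(\Phi),\qquad w'_\ell\,\epsilon_{Q_\ell}(\Phi')=w_k\,\epsilon_{P_k}(\Phi).\tag{5}$$

**Step 2: Match the flag graphs.** Take two $j$-neighbours in one copy $Q_\ell$. Their images have equal face distances at every position other than $j$. There is such a position because $d\ge2$. By (FD), the images lie in the same $P_k$ and share all those faces. They are distinct, so they are $j$-neighbours.

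Every estimator flag has at least one $j$-neighbour by Lemma 1(1). By (CB) and injectivity of $\Psi$, it has exactly one. Thus $\Psi$ is an isomorphism between the disjoint unions of the flag graphs. On both sides, Lemma 1(1) now shows that neighbours have opposite multiplicities.

**Step 3: Count the mass.** By (CB), $|m_P|$ is constant on the flags of $P$. By Lemma 1(2), $\mathbf 1_P$ is this constant times an integer-valued function, so the constant is one.

Let the flag graph of $Q$ have connected components $\Gamma_1,\dots,\Gamma_r$. On $\Gamma_i$, the value of $|m_Q|$ is a positive integer $m_i$. The isomorphism $\Psi$ matches the pairs $(\ell,\Gamma_i)$ bijectively with the indices $k$, and (5) gives $w_k=w'_\ell m_i$. Summing over all pairs yields

$$1=m_1+\dots+m_r.$$

Hence $r=m_1=1$. It follows that $K'=K$ and that $\Psi$ induces a weight-preserving permutation $\sigma$.

**Step 4: Obtain one orthogonal map per component.** Fix $\ell$ and put $k=\sigma(\ell)$. For matched flags, define a linear map $O_{\Phi'}$ by $y'_j\mapsto y_j$ for $1\le j\le d$. Both lists are bases. They have the same Gram matrix, since $\langle y_i,y_j\rangle=|y_{\min(i,j)}|^2$. Hence $O_{\Phi'}$ is orthogonal. By (5),

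$$\det O_{\Phi'}=m_{Q_\ell}(\Phi')/m_{P_k}(\Phi).$$

Passing to a neighbour reverses both multiplicities, so the determinant is unchanged. It also leaves $d-1$ of the basis vectors unchanged on each side. Two orthogonal maps that agree on a hyperplane and have the same determinant are equal. By connectedness, all the $O_{\Phi'}$ equal one map $O_\ell$.

This map carries each orthoscheme of $Q_\ell$ to the matching orthoscheme of $P_k$, and their coefficients agree. Lemma 1(2) gives $O_\ell Q_\ell=P_k$.

**Step 5: Undo the whitening.** The maps

$$\alpha_\ell(z)=\mu_k+\Sigma_k^{1/2}O_\ell(\Sigma'_\ell)^{-1/2}(z-\mu'_\ell),\qquad k=\sigma(\ell),$$

satisfy (2). Each $\alpha_\ell\circ\alpha_1^{-1}$ lies in $\operatorname{Aut}(P)$, so (AS) makes them equal. ∎

### Theorem 7 (Map identifiability)

The two laws have the same point masses, so $f$ and $g$ have the same dead values. For each nonexceptional value $x$, Theorem 6 gives an affine bijection that carries $q$ to $p$ and $g^{-1}(x)$ to $f^{-1}(x)$.

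For invertible branches we use the atom matching of [1]. Let $f_i,g_j$ be their rules and $U_i,V_j$ their images. Equality of the absolutely continuous parts reads

$$\sum_{i,k}w_k\mathbf 1_{U_i}\varphi_{ik}=\sum_{j,\ell}w'_\ell\mathbf 1_{V_j}\varphi'_{j\ell},$$

where $\varphi_{ik}$ and $\varphi'_{j\ell}$ are the pushforward Gaussian densities. Away from the boundaries of the images, the indicators are locally constant. Distinct Gaussian densities are linearly independent [17], and by analyticity they remain so on every nonempty open set. The coefficient of each Gaussian therefore agrees almost everywhere on the two sides.

By (AD), this gives a bijection $(j,\ell)\mapsto(i,k)$ that preserves Gaussians, weights and images. Since the $U_i$ are different, $i$ depends only on $j$. For fixed $j$, the map $\ell\mapsto k$ is injective and preserves weights. Both sets of weights sum to one, so it is bijective. Thus $f_i^{-1}\circ g_j$ carries $q$ to $p$ and carries the domain of branch $j$ to that of branch $i$.

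Because $f$ is nonconstant, we have constructed at least one affine map. Any two of these maps differ by an affine symmetry of $p$, so (MST) makes them one map $\alpha$. It matches all nonexceptional domains, and $g=f\circ\alpha$ on them. It must then also match the remaining domains, on which both decoders take the exceptional value. ∎

## Appendix B. Worked examples

**Example 1 (One bit, arbitrarily many components).** Let

$$P=\operatorname{conv}\{(0,0),(1,0),(2,3),(0,1)\}.$$

Its four vertex triangles have areas $\tfrac12,1,\tfrac32,2$, so (CB) and (AS) hold. Take any rational GMM whose means avoid the quadrics of Remark 4.2. Among rational models with a convex quadrilateral and at most $K$ components, the number $\Pr(Z\in P)$ determines the quadrilateral and the mixture up to one affine map.

**Example 2 ((PE) and (FD) cannot be omitted).** Let

$$P=\operatorname{conv}\{(4,0),(-3,4),(-6,-8)\},\qquad Q=\operatorname{conv}\{(4,0),(-3,4),(-4,0),(6,-8)\}.$$

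Reflecting the part of $P$ below the horizontal axis in the vertical axis produces $Q$. Thus $\gamma(P)=\gamma(Q)$, although a triangle and a quadrilateral are not affinely equivalent.

The triangle satisfies (FD). Its vertex distances are $4,5,10$, and its edge distances are $16/\sqrt{65}$, $48/\sqrt{153}$ and $32/\sqrt{164}$. With $P$ as truth, the only hypothesis for (2) that fails is (PE). With $Q$ as truth, it is (FD).

**Example 3 ((AS) cannot be omitted).** Let $P=[-1,1]^2$ and $p=\tfrac13\mathcal N(\mu_1,I)+\tfrac23\mathcal N(\mu_2,I)$. Choose nonorthogonal rational means satisfying (FD). Replacing $\mu_2$ by $-\mu_2$ preserves $p(P)$. It changes the Mahalanobis distance between the means, so the two mixtures are not affinely equivalent.

**Example 4 ((CB) and (MST) cannot be omitted).** Under $\gamma$, take two separated asymmetric convex rational polygons whose union satisfies (FD). Apply a small nontrivial rational rotation to only one of them. Both probabilities are unchanged. An affine link would preserve $\gamma$ and hence be orthogonal. By (FD), it would fix every vertex of the unmoved polygon, so it would be the identity, which is impossible. Giving the polygons the same output value shows that Theorem 6 needs (CB). Giving them different values shows that Theorem 7 needs (MST).

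**Example 5 (Algebraicity cannot be omitted).** Take the truth from Example 1 with $K\ge2$. By continuity, some $t>0$ satisfies $\gamma([-t,t]^2)=p(P)$. This estimator satisfies (PE) but has only one component. Theorem 6 therefore implies that $t$ is transcendental.
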